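\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{alg}{Algorithm 1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Local Matrix Product Operators: Quasi-Optimal Compression in the Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm that compresses a translation-invariant $k$-body Hamiltonian, presented as an infinite matrix product operator (iMPO), to any prescribed bond dimension $r$. For fixed $k$ it runs in polynomial time, and its error in operator norm per site is within a factor $O(r^{k-1})$ of the smallest error of any $k$-body iMPO of that size. The factor is independent of the original bond dimension and of the range of the interactions, and the bound holds with all bonds truncated in the thermodynamic limit. In the interaction norm the same output competes with every first degree iMPO of bond dimension $r$. Truncation of almost-Schmidt values has no such guarantee: for three-body interactions it can shift the ground state energy density by order one while the discarded weight tends to zero. Our method replaces the single entanglement cut by one cut in every gap of an interaction term. Under the tensor PCA conjecture, a factor $r^{\Omega(k)}$ is unavoidable for efficient algorithms with $k$-body output, even if they may exceed the prescribed bond dimension polynomially.
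\end{abstract}
\maketitle

\section{Introduction}

A density matrix renormalization group calculation pays for the bond dimension of its Hamiltonian at every step. For long-range models the matrix product operator (MPO) is therefore replaced by a smaller one before the calculation begins. The effect of this replacement on energies is controlled by the operator norm. On an infinite chain, the problem is to find an iMPO $H'$ of bond dimension $r$ that nearly minimizes
\begin{equation}
\|H-H'\|_s:=\limsup_{N\to\infty}\frac{\|H_N-H'_N\|}{N},
\label{eq:sup}
\end{equation}
where $H_N$ is the restriction of $H$ to $N$ sites.

Parker, Cao and Zaletel~\cite{PCZ}, building on Ref.~\cite{Chan}, introduced a compression scheme for local MPOs based on an ``almost-Schmidt'' decomposition. They proved that on one bond of a finite chain its Frobenius error is within two Schmidt values of optimal, and they left the global error of an iMPO compression open. They also stated a one-bond estimate in operator norm, to which we return in Section~\ref{sec:idea}. Other results go in different directions. Two-body interactions can be fitted by exponentials~\cite{Pirvu} or treated by hierarchical low-rank methods~\cite{LinTong,Ceruti}. Truncation of weighted automata has been analyzed in $\ell^2$~\cite{BPP}, which corresponds to the Frobenius norm; the difficulty of passing from that norm to the operator norm is discussed in Ref.~\cite{Dowling}. Worst-case operator-norm rates are known for time evolution operators~\cite{Mackay}. We know of no earlier efficient method for three or more bodies whose error~\eqref{eq:sup} is bounded by the optimal error times a function of $r$ alone.

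This work provides one. For $k$-body Hamiltonians we construct an iMPO of bond dimension at most $r$ whose error is $O(r^{k-1})$ times the best $k$-body error (Theorem~\ref{thm:main}). The bound is global, it is in the norm that controls energies, and it compares the output directly with the other iMPOs of the same size. We also show, under a standard hardness conjecture, that the exponent must grow linearly with $k$ (Theorem~\ref{thm:hard}).

Section~\ref{sec:idea} explains by example why one cut is not enough. Section~\ref{sec:review} fixes notation and states the main theorem. Section~\ref{sec:hankel} relates energies to multi-cut Hankel operators. The algorithm is given in Section~\ref{sec:alg} and its error is bounded in Section~\ref{sec:error}. Section~\ref{sec:hard} concerns hardness, Section~\ref{sec:control} describes what we have borrowed from control theory, and Section~\ref{sec:concl} lists what remains open. The longer technical arguments are in the Appendices.

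\section{The Idea of Cutting Every Gap}
\label{sec:idea}

Take a chain of qubits, fix $0<\lambda<1$, and put $\mu_a=(1-\lambda)\lambda^{a-1}$ and $\eta=\sqrt{2(1-\lambda)}$. Let $H=H_A+H_B$, where
\begin{equation}
H_A=\sum_x\sum_{a,b\ge1}\mu_a\mu_b\,Z_{x-a}Z_xZ_{x+b},\qquad
H_B=\eta\sum_x\left(X_xX_{x+1}+Y_xY_{x+1}\right).
\end{equation}
Each part has bond dimension two. The almost-Schmidt values are the singular values of the coefficient matrix of the Pauli strings that straddle a bond. The two parts involve disjoint sets of strings on each side, so this matrix is a direct sum. The values of $H_B$ are $\eta,\eta$, and the squares of those of $H_A$ sum to
\begin{equation}
\sum_{a,b}(a+b)\mu_a^2\mu_b^2=\frac{2(1-\lambda)}{(1+\lambda)^3}<\eta^2 .
\label{eq:onecut}
\end{equation}
Truncating to $r=2$ therefore returns $H_B$, with error $\|H_A\|_s=1$. Keeping $H_A$ instead costs at most $2\eta$. As $\lambda\to1$ the ratio of these errors diverges and the discarded weight vanishes. Meanwhile the ground state energy density moves from at most $-1$ to at least $-2\eta$.

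The same happens on a single bond. The straddling part of $H_A$ has operator norm $\sum_{a,b}(a+b)\mu_a\mu_b=2/(1-\lambda)$ and normalized Frobenius norm less than $\eta$. Hence the estimate in Sec.~VIII\,C of Ref.~\cite{PCZ}, which bounds the first norm by $d^{k/2}$ times the second, cannot hold for $k$-body terms of unrestricted range.

The cause is visible in Eq.~\eqref{eq:onecut}. One cut weights a string by the \emph{sum} $a+b$ of its gaps. Cutting both gaps at once weights it by their \emph{product}, and $\sum_{a,b}ab\,\mu_a^2\mu_b^2=(1+\lambda)^{-4}$ remains of order one. We will show that the operator obtained by cutting every gap tracks the energy density up to factors that depend only on the bond dimension, and then compress in that geometry.

\section{Local iMPOs and Their Norms}
\label{sec:review}

Let $d$ be the on-site dimension and $q=d^2-1$. Fix traceless Hermitian operators $O_1,\dots,O_q$ with $\Tr[O_\alpha O_\beta]=d\,\delta_{\alpha\beta}$, so that $\|O_\alpha\|\le\sqrt d$, and let $O_0=1$. We use the conventions of Ref.~\cite{PCZ}. An iMPO in regular form is
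\begin{equation}
\widehat W=\begin{pmatrix}1&\widehat c&\widehat h\\0&\widehat A&\widehat b\\0&0&1\end{pmatrix},
\qquad \widehat A=\sum_{\alpha=0}^qA_\alpha O_\alpha ,
\end{equation}
with $\widehat b,\widehat c$ expanded in the same way. Its \textbf{bond dimension} is the size of $\widehat A$. It is \textbf{first degree} if $\sum_{\alpha=0}^q\overline{A}_\alpha\otimes A_\alpha$ has spectral radius less than one. In that case $A_0$ also has spectral radius less than one, and there is a gauge with $c_0=b_0=0$ (Ref.~\cite{PCZ}, App.~A). \emph{All iMPOs below are Hermitian, first degree, and in this gauge.} We take their matrices real. This loses nothing, since a minimal realization of a real series can be chosen real and is a subquotient of any other realization~\cite{Fliess}.

Apart from the on-site term $\widehat h$, the operator $H$ is a sum of strings. A string with $m\ge1$ gaps is specified by its first site, a word $\ba=(\alpha_0,\dots,\alpha_m)\in\{1,\dots,q\}^{m+1}$, and the numbers $n=(n_1,\dots,n_m)\in\N^m$ of identities between successive letters. Here $\N=\{0,1,\dots\}$. Its coefficient is the \textbf{kernel}
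\begin{equation}
f_\ba(n)=c_{\alpha_0}A_0^{n_1}A_{\alpha_1}A_0^{n_2}\cdots A_{\alpha_{m-1}}A_0^{n_m}b_{\alpha_m}.
\label{eq:kernel}
\end{equation}
We write $H^{(m)}$ for the sum of the strings with $m$ gaps, and $H_N$ for the sum of the terms inside $[1,N]$.

\begin{defn}
$H$ is \textbf{$k$-body} if $H^{(m)}=0$ for $m\ge k$, and \textbf{few-body} if it is $K$-body for some finite $K$. Its \textbf{interaction norm} is $\|H\|_1=\sum_{\min S=0}\|h_S\|$, where $h_S$ is the sum of the terms with support $S\subset\Z$.
\end{defn}

No restriction is placed on the range. We have $\|H\|_s\le\|H\|_1$, and the ground state energy densities of $H$ and $H'$ differ by at most $\|H-H'\|_s$. Running times count operations on real numbers, with eigenvalue and singular value decompositions charged polynomial cost.

\begin{thm}
\label{thm:main}
Let $k\ge2$ and $r\ge1$, and let $H$ be a $k$-body iMPO of bond dimension $\chi$. In $(d\chi)^{O(k)}$ operations, Algorithm~1 returns a first degree iMPO $H'$ of bond dimension at most $r$ with the following property. For every iMPO $G$ of bond dimension at most $r$,
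\begin{subequations}
\begin{align}
\|H-H'\|_s&\le C\,r^{k-1}\,\|H-G\|_s &&\text{if $G$ is $k$-body,}\label{eq:a}\\
\|H-H'\|_s&\le C\,r^{4k-5}\,\|H-G\|_s &&\text{if $G$ is few-body,}\label{eq:b}\\
\|H-H'\|_1&\le C\,r^{2k-3}\,\|H-G\|_1 &&\text{for every $G$,}\label{eq:c}
\end{align}
\end{subequations}
where $C=(kd)^{O(k)}$ depends only on $k$ and $d$. The same bounds hold for the $k$-body iMPO $H''$ obtained by deleting from $H'$ all strings with more than $k$ letters. Its bond dimension is at most $(k-1)r$.
\end{thm}

For example, suppose $H$ admits $k$-body approximations with error $e^{-cr^\kappa}$ for some $c,\kappa>0$. Then the algorithm reaches that accuracy at bond dimension $(1+o(1))r$, without being told anything about those approximations.

\section{Multi-Cut Hankel Operators}
\label{sec:hankel}

This section introduces the replacement for the almost-Schmidt matrix and compares it with physical norms in both directions.

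\begin{defn}
The \textbf{multi-cut Hankel operator} of $f\in\ell^1(\N^m)$ is the operator $\Gamma[f]$ on $\ell^2(\N^m)=\ell^2(\N)^{\otimes m}$ with entries $f(u+v)$, where $u,v\in\N^m$.
\end{defn}

The index $u_j$ counts the identities to the left of a cut in the $j$th gap, and $v_j$ counts those to its right. If $f$ is a product of functions of separate gaps, then $\Gamma[f]$ is the corresponding tensor product. Clearly $\|\Gamma[f]\|\le\sum_n|f(n)|$.

\subsection{From Energies to Hankel Norms}

Let $E$ be a difference of iMPOs and fix a word $\ba$ with $m$ gaps. For distinct sites $x_0,\dots,x_m$, in any order, let $J(x_0,\dots,x_m)$ be the coefficient in $E$ of the string with $O_{\alpha_i}$ at $x_i$ for each $i$. Set $J=0$ if two sites coincide. For functions $u_i:\Z\to\mathbb{C}$ with $|u_i|\le1$, put
\begin{equation}
\Lambda_N(E)=\sum_{x\in[1,N]^{m+1}}J(x)\prod_{i=0}^mu_i(x_i).
\label{eq:Lambda}
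\end{equation}

\begin{lemma}
\label{lem:lower}
If $E$ is $K$-body and has kernels $e_\ba$, then each of
\[
\|E^{(m)}\|_s,\qquad \limsup_{N\to\infty}|\Lambda_N(E)|/N,\qquad \|\Gamma[e_\ba]\|
\]
is at most $(6d^3K)^{m+1}\|E\|_s$.
\end{lemma}

The proof, in Appendix~\ref{app:proofs}, tests $E$ on product states. The same appendix proves a bound on $K$.

\begin{lemma}
\label{lem:order}
A few-body iMPO of bond dimension $r$ is $(r+1)$-body.
\end{lemma}

\subsection{From Hankel Norms to Energies}

\begin{lemma}
\label{lem:upper}
(i) For an iMPO of bond dimension at most $r$ with kernels $g_\ba$, there is a subspace $\mathcal{E}\subset\ell^2(\N)$ of dimension at most $r$ such that the row and column spaces of every $\Gamma[g_\ba]$ lie in $\mathcal{E}^{\otimes m}$. In particular $\operatorname{rank}\Gamma[g_\ba]\le r^m$.

(ii) For every $f$, $\sum_n|f(n)|\le2^m\|\Gamma[f]\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm.
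\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be spanned by the sequences $n\mapsto(A_0^n)_{ab}$. Its dimension is at most $r$ by Cayley--Hamilton. Substituting $A_0^{u_j+v_j}=A_0^{u_j}A_0^{v_j}$ in Eq.~\eqref{eq:kernel} gives (i).

For (ii), write $n=2u+\sigma$ with $\sigma\in\{0,1\}^m$. For fixed $\sigma$, the values $f(2u+\sigma)$ are the entries of $\Gamma[f]$ at the positions $(u,u+\sigma)$. These lie in distinct rows and columns, so their absolute values sum to at most the trace norm.
\end{proof}

Together the lemmas say that the residual $H-G$ has small Hankel norms, and that a difference of two \emph{small} iMPOs with small Hankel norms has small interaction norm. It remains to find a small iMPO close to the unknown $G$.

\section{Compression of iMPOs}
\label{sec:alg}

Fix $H$ and $r$. If $r\ge\chi$ we return $H$, so assume $r<\chi$. Put
\begin{equation}
t=4\sqrt{dqr}.
\end{equation}
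Weighting each gap by $t$ will make the strings with many letters in the output summable.

\subsection{The Space of Strings}

Let $\cB\cong\ell^2(\N)\otimes\ell^2(\N)$ be the space of real Hilbert--Schmidt operators on $\ell^2(\N)$. We call its two factors \textbf{legs}. Define Hilbert spaces
\begin{equation}
\cS_m=\R^q\otimes(\cB\otimes\R^q)^{\otimes m},\qquad \cS=\bigoplus_{m\ge0}\cS_m ,
\end{equation}
with norm $\|\cdot\|_2$, and let $\mathbf{e}_\alpha$ be the standard basis of $\R^q$. An element of $\cS_m$ is a family of Hilbert--Schmidt operators on $\ell^2(\N^m)$ indexed by words. An iMPO $G$ with kernels $g_\ba$ defines
\begin{equation}
\Psi_m(G)=\big(t^m\Gamma[g_\ba]\big)_\ba\in\cS_m\qquad(m\ge1).
\end{equation}
Singling out the $j$th gap gives the identifications
\begin{equation}
\cS_{i+i'+1}=\cS_i\otimes\cB\otimes\cS_{i'}\quad(j=i+1),\qquad
\bigoplus_{m\ge j}\cS_m=\cS_{j-1}\otimes\cB\otimes\cS .
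\label{eq:split}
\end{equation}

Let $Q$ be an orthogonal projector of finite rank on $\ell^2(\N)$. Write $\cQ_j$ for the projector that applies $Q$ to both legs of every gap except the $j$th. Let $\cT_i\subset\cS_i$ be the subspace in which all legs lie in the range of $Q$, and let $\cT=\cT_0\oplus\dots\oplus\cT_{k-2}$. Define
\begin{equation}
\M(G)\in\cT\otimes\cB\otimes\cT,\qquad \M(G)_{i,i'}=\cQ_{i+1}\Psi_{i+i'+1}(G)\quad(0\le i,i'\le k-2).
\label{eq:M}
\end{equation}
We also regard $\M(G)$ as an operator on $\ell^2(\N)\otimes\cT$. Its row index consists of the left copy of $\cT$ and the first leg of $\cB$.

Splitting Eq.~\eqref{eq:kernel} at the distinguished gap shows that
\begin{equation}
\M(G)=\big[LA_0^{u+v}R\big]_{u,v\ge0}.
\label{eq:blockHankel}
\end{equation}
Here $A_0$ belongs to $G$, the columns of $L$ are the projected tensors of everything to the left of the gap, and the rows of $R$ are those of everything to its right, with the powers of $t$ absorbed. So $\M(G)$ is an ordinary block Hankel operator, and its rank is at most the bond dimension of $G$.

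We use one result on such operators, the matrix form of the Adamyan--Arov--Krein (AAK) theorem~\cite{AAK,KungLin,Glover,Gu}. \emph{Let $\M=[LA^{u+v}R]$ with $L,A,R$ real and $A$ of spectral radius less than one. For every $r$ one can compute, in polynomially many operations, a real $\M'=[L'D^{u+v}R']$ such that $D$ has size at most $r$ and spectral radius less than one, and $\|\M-\M'\|$ equals the $(r+1)$st singular value of $\M$.}

\subsection{The Algorithm}

\begin{alg}[Multi-Cut Compression]\leavevmode
\begin{enumerate}
\item For each word with $1\le m\le k-1$ gaps, let $\Phi_\ba$ be the singular value truncation of $t^m\Gamma[f_\ba]$ to rank at most $r^m$. These operators form a vector $\Phi\in\cS_1\oplus\dots\oplus\cS_{k-1}$.

\item Let $\varrho$ be the sum, over all $m$ and all $2m$ legs, of the unnormalized one-leg reduced density matrices of $\Phi_m$. Let $Q$ project onto $r$ leading eigenvectors of $\varrho$, or onto its range if that is smaller.

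\item Apply the AAK theorem to $\M(H)$ and take a minimal realization $\M'=[L'D^{u+v}R']$. Let $R_a\in\cT$ be the rows of $R'$, and set
\begin{equation}
v_a=\sum_b\Gamma\big[n\mapsto(D^n)_{ab}\big]\otimes R_b\in\cB\otimes\cS .
\label{eq:v}
\end{equation}
Change the basis of the realization so that the $v_a$ are orthonormal.

\item Return the iMPO $H'$ with on-site term $\widehat h$, with $A_0'=D$, and, for $\alpha\ge1$,
\begin{equation}
(c'_\alpha)_b=\langle\Phi,\mathbf{e}_\alpha\otimes v_b\rangle,\qquad
(A'_\alpha)_{ab}=t^{-1}\langle R_a,\mathbf{e}_\alpha\otimes v_b\rangle,\qquad
(b'_\alpha)_a=t^{-1}\langle R_a,\mathbf{e}_\alpha\rangle .
\label{eq:output}
\end{equation}
\end{enumerate}
\end{alg}

The change of basis in step 3 exists because the $v_a$ are linearly independent. Indeed, $\sum_ax_av_a=0$ means $xD^nR'=0$ for all $n$, and then $x=0$ by minimality. Appendix~\ref{app:cost} shows that every step reduces to linear algebra of size $(d\chi)^{O(k)}$.

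\begin{prop}
\label{prop:first}
$H'$ is first degree.
\end{prop}

\begin{proof}
Let $B=R'R'^{T}$ and $F=\sum_nD^nB(D^T)^n$. Orthonormality of the $v_a$ reads $\sum_n(n+1)D^nB(D^T)^n=I$. Hence $I-DD^T=F$. Also $F\ge B$, and $F>0$ by minimality. Bessel's inequality for the orthonormal family $\mathbf{e}_\alpha\otimes v_b$ gives $\sum_{\alpha\ge1}A'_\alpha A'^{T}_\alpha\le t^{-2}B$. Therefore
\[
\sum_{\alpha=0}^qA'_\alpha A'^{T}_\alpha\le I-(1-t^{-2})F<I .
\]
The norm of a completely positive map is the norm of its value at $I$, so the transfer matrix has spectral radius less than one.
\end{proof}

\subsection{The Output as a Product of Projections}

Let $V$ be the span of the $v_a$. Using Eq.~\eqref{eq:split}, let $P_j$ be the orthogonal projector of $\cS$ onto
\begin{equation}
\cS_0\oplus\dots\oplus\cS_{j-1}\oplus(\cS_{j-1}\otimes V).
\end{equation}
It projects everything after the $j$th letter of a string onto the same space $V$, whatever the value of $j$.

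\begin{lemma}
\label{lem:proj}
For $1\le m<j$, the component of $P_j\cdots P_1\Phi$ in $\cS_m$ is $\Psi_m(H')$.
\end{lemma}

\begin{proof}
Let $w^{(j)}_a\in\cS_{j-1}$ be $t^{j-1}$ times the family of Hankel operators of the functions $(c'_{\alpha_0}D^{n_1}A'_{\alpha_1}\cdots D^{n_{j-1}}A'_{\alpha_{j-1}})_a$. We claim that
\[
P_j\cdots P_1\Phi=\sum_{m=1}^{j-1}\Psi_m(H')+\sum_aw_a^{(j)}\otimes v_a .
\]
For $j=1$ this is the definition of $c'$. For the inductive step, expand $v_a$ by Eq.~\eqref{eq:v}. The projector $P_{j+1}$ fixes the first sum and acts on each factor $R_b$ as $P_1$. By Eq.~\eqref{eq:output},
\[
P_1R_b=t\sum_\alpha(b'_\alpha)_b\,\mathbf{e}_\alpha+t\sum_{\alpha,a}(A'_\alpha)_{ba}\,\mathbf{e}_\alpha\otimes v_a .
\]
The first term produces $\Psi_j(H')$ and the second produces $\sum_aw_a^{(j+1)}\otimes v_a$.
\end{proof}

\section{Error Bounds}
\label{sec:error}

We first show that the output is close to every good competitor, and then deduce the theorem.

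\subsection{Distance to a Competitor}

Let $G$ be any iMPO of bond dimension at most $r$, with kernels $g_\ba$. For a word with $m$ gaps put
\begin{equation}
\varepsilon_\ba=t^m\|\Gamma[f_\ba-g_\ba]\|,\qquad
\delta^2=\sum_{m=1}^{2k-3}r^m\sum_{\ba\text{ with $m$ gaps}}\varepsilon_\ba^2 .
\label{eq:delta}
\end{equation}
Let $\widetilde G$ consist of the on-site term of $H$ together with $G^{(1)}+\dots+G^{(k-1)}$.

\begin{prop}
\label{prop:core}
$\|H''-\widetilde G\|_1\le\|H'-\widetilde G\|_1\le13k^{3/2}\sqrt{2dq}\;\delta$.
\end{prop}

\begin{proof}
The first inequality holds because $\widetilde G$ is $k$-body. For the second, let $\Psi^\star=\sum_{m=1}^{k-1}\Psi_m(G)$. We follow the steps of the algorithm.

\emph{Step 1: $\Phi$ is close to $\Psi^\star$.} By Lemma~\ref{lem:upper}, $\Psi^\star_\ba$ has rank at most $r^m$. Singular value truncation is optimal in operator norm, so $\|\Phi_\ba-t^m\Gamma[f_\ba]\|\le\varepsilon_\ba$. Thus $\Phi_\ba-\Psi^\star_\ba$ has operator norm at most $2\varepsilon_\ba$ and rank at most $2r^m$. Summing squares,
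\begin{equation}
\|\Phi-\Psi^\star\|_2\le2\sqrt2\,\delta\le3\delta .
\label{eq:s1}
\end{equation}

\emph{Step 2: $Q$ nearly fixes $\Psi^\star$.} For a projector $P$ on $\ell^2(\N)$ and $\Theta\in\cS_1\oplus\dots\oplus\cS_{k-1}$, define a seminorm by
\[
\Delta_P(\Theta)^2=\sum_m\sum_{\text{legs }l}\|(1-P)_l\,\Theta_m\|_2^2 .
\]
Then $\Delta_P(\Theta)\le\sqrt{2k}\,\|\Theta\|_2$. Since $\Delta_P(\Phi)^2=\Tr[(1-P)\varrho]$, our $Q$ minimizes $\Delta_P(\Phi)$ among projectors of rank at most $r$. The projector $P$ onto the space $\mathcal{E}$ of $G$ has $\Delta_P(\Psi^\star)=0$. Hence
\[
\Delta_Q(\Psi^\star)\le\Delta_P(\Phi)+3\sqrt{2k}\,\delta\le6\sqrt{2k}\,\delta\le9\sqrt k\,\delta .
\]
Let $\Psi^\star_{\ge j}$ be the part of $\Psi^\star$ with at least $j$ gaps. Commuting projectors satisfy $1-\prod_lQ_l\le\sum_l(1-Q_l)$, so
\begin{equation}
\|(1-\cQ_j)\Psi^\star_{\ge j}\|_2\le9\sqrt k\,\delta .
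\label{eq:s2}
\end{equation}

\emph{Step 3: $\M'$ is close to $\M(G)$.} Fix a block $(i,i')$ and a word $\ba$ with $m=i+i'+1$ gaps. Compress $t^m\Gamma[f_\ba-g_\ba]$ by $Q$ in all gaps except gap $i+1$. The result is a matrix $\Upsilon_{(a,u,b),(a',v,b')}$ of operator norm at most $\varepsilon_\ba$. Here $a,a'$ take at most $r^i$ values and $b,b'$ at most $r^{i'}$.

In $\M(H)-\M(G)$ the same entries appear with row index $(a,a',u)$ and column index $(b,b',v)$. Let $\xi,\zeta$ be unit vectors. Summing first over all indices except $a'$ and $b$ gives
\[
\Big|\sum\xi_{aa'u}\,\Upsilon_{(a,u,b),(a',v,b')}\,\zeta_{bb'v}\Big|
\le\varepsilon_\ba\sum_{a'}\|\xi_{\cdot a'\cdot}\|\sum_b\|\zeta_{b\cdot\cdot}\|
\le r^{(m-1)/2}\varepsilon_\ba .
\]
Each word occurs in fewer than $k$ blocks, and the squared norm of a block matrix is at most the sum of the squared norms of its blocks. Therefore
\[
\|\M(H)-\M(G)\|\le\sqrt{k/r}\;\delta .
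\]
Since $\M(G)$ has rank at most $r$, the same number bounds the $(r+1)$st singular value of $\M(H)$, which equals $\|\M(H)-\M'\|$. The difference $\M'-\M(G)$ has rank at most $2r$, so
\begin{equation}
\|\M'-\M(G)\|_2\le\sqrt{2r}\cdot2\sqrt{k/r}\;\delta\le3\sqrt k\,\delta .
\label{eq:s3}
\end{equation}

\emph{Step 4: each $P_j$ nearly fixes $\Psi^\star$.} If $j\ge k$ then $P_j\Psi^\star=\Psi^\star$. Let $1\le j\le k-1$. We have $\M'=\sum_aL'_a\otimes v_a$, where $L'_a\in\cT$ are the columns of $L'$. So the block row $i=j-1$ of $\M'$ is a vector in $\cS_{j-1}\otimes V$. The same block row of $\M(G)$ is
\[
\sum_{m=j}^{j+k-2}\cQ_j\Psi_m(G)=\cQ_j\Psi^\star_{\ge j}+\sum_{m=k}^{j+k-2}\cQ_j\Psi_m(G).
\]
In the last sum $k\le m\le2k-3$, so $f_\ba=0$ and $\|t^m\Gamma[g_\ba]\|_2\le r^{m/2}\varepsilon_\ba$. That sum therefore has norm at most $\delta$. With Eqs.~\eqref{eq:s2} and~\eqref{eq:s3},
\[
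\|(1-P_j)\Psi^\star\|_2=\operatorname{dist}\big(\Psi^\star_{\ge j},\,\cS_{j-1}\otimes V\big)\le13\sqrt k\,\delta .
\]

\emph{Step 5: summation.} The identity $P_j\cdots P_1-1=\sum_{l\le j}P_j\cdots P_{l+1}(P_l-1)$ and Eq.~\eqref{eq:s1} give, for every $j$,
\[
\|P_j\cdots P_1\Phi-\Psi^\star\|_2\le3\delta+13(k-1)\sqrt k\,\delta\le13k^{3/2}\delta .
\]
By Lemma~\ref{lem:proj}, $\|\Psi_m(H')-\Psi^\star_m\|_2\le13k^{3/2}\delta$ for every $m\ge1$.

Each kernel of $H'-\widetilde G$ with $m$ gaps has a Hankel operator of rank at most $2r^m$, whose trace norm is thus at most $\sqrt{2r^m}$ times its Hilbert--Schmidt norm. There are $q^{m+1}$ words, and each string has operator norm at most $d^{(m+1)/2}$. Lemma~\ref{lem:upper}(ii) and Cauchy--Schwarz now give
\[
\|H'-\widetilde G\|_1\le\sum_{m\ge1}(dq)^{(m+1)/2}\,2^m\sqrt{2r^m}\;t^{-m}\cdot13k^{3/2}\delta
=13k^{3/2}\sqrt{2dq}\;\delta\sum_{m\ge1}2^{-m}. \qedhere
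\]
\end{proof}

\subsection{Comparison with the Optimum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $E=H-G$, so that $H-\widetilde G=E^{(1)}+\dots+E^{(k-1)}$. In either norm, Proposition~\ref{prop:core} bounds the errors of both $H'$ and $H''$ by
\begin{equation}
\sum_{m=1}^{k-1}\|E^{(m)}\|+13k^{3/2}\sqrt{2dq}\;\delta .
\label{eq:total}
\end{equation}
Since $t\sqrt r=4\sqrt{dq}\,r$, Eq.~\eqref{eq:delta} gives
\[
\delta\le(kd)^{O(k)}\max_{1\le m\le2k-3}\ \max_{\ba}\ r^m\|\Gamma[f_\ba-g_\ba]\| .
\]

If $G$ is $k$-body, only $m\le k-1$ contributes. Lemma~\ref{lem:lower} with $K=k$ then gives Eq.~\eqref{eq:a}.

If $G$ is few-body, then $E$ is $K$-body with $K=\max(k,r+1)\le kr$, by Lemma~\ref{lem:order}. Lemma~\ref{lem:lower} bounds $\delta$ by $Cr^{2k-3}r^{2k-2}\|E\|_s$ and the first term of Eq.~\eqref{eq:total} by $Cr^k\|E\|_s$. This gives Eq.~\eqref{eq:b}.

For arbitrary $G$, the coefficient of a string with support $S$ is at most $\|h_S\|$ in absolute value, so $\|\Gamma[f_\ba-g_\ba]\|\le\|E\|_1$. The first term of Eq.~\eqref{eq:total} is also at most $\|E\|_1$. This gives Eq.~\eqref{eq:c}.

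Finally, $H''$ is represented by $k-1$ copies of the middle block of $H'$, which count the letters placed so far. Its $\widehat A$ is block triangular with diagonal blocks $D$, so it is first degree. Proposition~\ref{prop:first} and Appendix~\ref{app:cost} supply the remaining claims.
\end{proof}

\section{Limits on Efficient Compression}
\label{sec:hard}

One may ask whether a better algorithm could make the factor a constant, or a fixed power of $r$, perhaps by using a larger bond dimension. We give conditional evidence that it cannot.

The \textbf{tensor PCA conjecture}~\cite{MR,HSS,BB} concerns a tensor $\Xi\in(\R^n)^{\otimes p}$ with independent standard normal entries and a uniformly random $\xi\in\{\pm1\}^n$. It states that, for fixed $p\ge3$ and $\gamma>0$, no randomized polynomial-time algorithm distinguishes $\Xi$ from $n^{-p/4-\gamma}\xi^{\otimes p}+\Xi$ with error probability tending to zero. We assume it in the model of computation used above.

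\begin{thm}
\label{thm:hard}
Fix $d=2$, $k\ge10$, and constants $\gamma,c,C>0$. Suppose a polynomial-time algorithm, given $r$ and a $k$-body iMPO $H$, returns a $k$-body iMPO $H'$ of bond dimension $O(r^c)$ such that
\[
\|H-H'\|_s\le C\,r^{(k-9)/4-\gamma}\,\|H-G\|_s
\]
for every $k$-body iMPO $G$ of bond dimension at most $r$. Then the tensor PCA conjecture is false for $p=k-3$.
\end{thm}

The proof is in Appendix~\ref{app:hard}. It hides the given tensor among many random ones, each attached to its own wavevector. A good compression must keep the planted wavevector, and this can be read from the spectrum of $A_0'$. The iMPO $H''$ of Theorem~\ref{thm:main} meets the same requirements with exponent $k-1$. Under the conjecture, the best achievable factor is therefore $r^{\Theta(k)}$.

\section{Relation to Control Theory}
\label{sec:control}

For $k=2$ there is one gap, and the blocks $\Gamma[f_\ba]$ form the Hankel operator of a linear system, as observed in Ref.~\cite{PCZ}. In that case Eq.~\eqref{eq:a} is essentially classical. It follows from the AAK theorem and the bound of the $\ell^1$ norm by twice the sum of the Hankel singular values~\cite{BoydDoyle}, which is Lemma~\ref{lem:upper}(ii) with $m=1$. The new content of Theorem~\ref{thm:main} lies in $k\ge3$.

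There, Eq.~\eqref{eq:kernel} has the form of the regular Volterra kernels of a bilinear system~\cite{Flagg}, and $\Gamma[f]$ is what harmonic analysts call a small Hankel operator on the polydisc. Step 2 of the algorithm is a higher-order singular value decomposition~\cite{HOSVD} with one subspace shared by all legs. The telescoping of projections is the usual argument for matrix product states and tensor trains~\cite{VC,Oseledets}. What we add is the comparison of multi-cut Hankel operators with energy densities, and the construction of a single shift-invariant space $V$ that serves all gaps from one application of the AAK theorem.

\section{Conclusions}
\label{sec:concl}

We have shown that translation-invariant $k$-body Hamiltonians can be compressed efficiently, to any prescribed bond dimension, with an operator-norm error within a polynomial factor of the best few-body approximation. The factor does not involve the system size, the interaction range or the original bond dimension.

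Several questions remain. The optimal exponent is located only between $(k-9)/4$, conditionally, and $k-1$. In the operator norm we do not compare with competitors of unbounded body order, although we do in the interaction norm. The input must be $k$-body and translation invariant. Finally, our constants are not optimized, and we have not studied the numerical conditioning or practical performance of the algorithm.

\appendix

\section{Proofs for Hankel Operators}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $j=m+1$. We may assume $j\le K$.

The depolarizing map $\mathcal{D}_\tau(O)=\tau O+(1-\tau)\Tr[O]/d$ is unital and completely positive for $-1/q\le\tau\le1$. It multiplies a string of $j$ letters by $\tau^j$. For a unit vector $\psi$, the real polynomial
\[
\tau\mapsto\langle\psi|\mathcal{D}_{\tau/q}^{\otimes N}(E_N)|\psi\rangle
\]
thus has degree at most $K$ and is bounded by $\|E_N\|$ on $[-1,1]$. By V.~A.~Markov's coefficient inequality~\cite{Rivlin}, the coefficient of $\tau^j$ in a polynomial of degree at most $K$ is at most $K^j/j!$ times its maximum modulus on $[-1,1]$. Hence
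\begin{equation}
\|E^{(m)}_N\|\le\frac{(qK)^j}{j!}\,\|E_N\| ,
\label{eq:markov}
\end{equation}
which proves the first bound.

For the second, we polarize over product states. Testing few-body Hamiltonians on such states is standard; see e.g.\ Ref.~\cite{BGKT}. Suppose first that the $u_i$ are real. For signs $\sigma\in\{\pm1\}^j$ and $\kappa=1/(j\sqrt d)$, the operators
\[
\rho^\sigma_x=\frac1d\Big(1+\kappa\sum_{i=0}^m\sigma_iu_i(x)O_{\alpha_i}\Big)
\]
are density matrices. The expectation of $E_N^{(m)}$ in $\bigotimes_x\rho_x^\sigma$ is a homogeneous polynomial of degree $j$ in $\sigma$. Multiplying by $\sigma_0\cdots\sigma_m$ and averaging over the signs extracts the coefficient of $\sigma_0\cdots\sigma_m$, which is $\kappa^j\Lambda_N(E)$. Separating real and imaginary parts of complex $u_i$ costs a factor $2^j$. Using Eq.~\eqref{eq:markov} and $j^j/j!\le e^j$,
\[
|\Lambda_N(E)|\le(2j\sqrt d)^j\|E_N^{(m)}\|\le(2e\sqrt d\,qK)^j\|E_N\|\le(6d^3K)^j\|E_N\| .
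\]

For the third, note that $J$ depends only on the differences $y_i=x_i-x_{i-1}$. As a function $\widetilde J(y)$ on $\Z^m$ it is summable, because the powers of $A_0$ decay exponentially. Take $u_i(x)=e^{\mathrm{i}\omega_ix}$ with $\sum_i\omega_i=0$. Then
\[
\Lambda_N(E)/N\to\sum_y\widetilde J(y)e^{\mathrm{i}\theta\cdot y},\qquad\theta_i=\omega_i+\dots+\omega_m ,
\]
and $\theta$ is arbitrary. So the second bound controls the Fourier transform of $\widetilde J$, and hence the norm of convolution by $\widetilde J$ on $\ell^2(\Z^m)$. With $\mathbf{1}=(1,\dots,1)$ we have $e_\ba(u+v)=\widetilde J\big(u-(-v-\mathbf{1})\big)$. Thus $\Gamma[e_\ba]$ is a submatrix of that convolution operator.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
For a word $w$ in $\{0,\dots,q\}$, let $A_w$ be the corresponding product. Let $\mathcal{N}$ be the space of row vectors annihilating all $A_wb_\beta$. It is invariant under every $A_\alpha$. Let $U_j$ be spanned by $\mathcal{N}$ and the vectors $c_\alpha A_w$ for which $\alpha w$ has at least $j$ nonzero letters. Then $U_1\supseteq U_2\supseteq\cdots$, and
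\[
U_{j+1}=\mathcal{N}+\operatorname{span}\{xA_\alpha A_0^n:\ x\in U_j,\ \alpha\ge1,\ n\ge0\}.
\]
So the chain is constant from the first time that two consecutive terms agree. For a few-body iMPO it ends at $\mathcal{N}$. Since $\dim U_1\le r$, we have $U_{r+1}=\mathcal{N}$. Hence all strings with $r+2$ or more letters have coefficient zero.
\end{proof}

\section{Cost of the Algorithm}
\label{app:cost}

Let $\mathcal{F}\subset\ell^2(\N)$ be the $\chi$-dimensional space of solutions of the linear recurrence given by the characteristic polynomial of $A_0$. It contains the space $\mathcal{E}$ of $H$. From the companion matrix and one discrete Lyapunov equation we obtain an orthonormal basis of $\mathcal{F}$ of the form $\varphi_i(n)=(S^ns)_i$, for a matrix $S$ and a vector $s$.

For any matrix $A$ of spectral radius less than one, the sums $\Sigma_i=\sum_n\varphi_i(n)A^n$ are obtained from $(1-S\otimes A)^{-1}$, and
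\begin{equation}
\big\langle\varphi_i,\Gamma[n\mapsto(A^n)_{ab}]\,\varphi_j\big\rangle=(\Sigma_i\Sigma_j)_{ab}.
\label{eq:elements}
\end{equation}
With $A=A_0$, this represents each $\Gamma[f_\ba]$ exactly as a $\chi^m\times\chi^m$ matrix. It also gives the matrices $L,R$ of Eq.~\eqref{eq:blockHankel} for $H$. The legs of $\Phi$ and the range of $Q$ lie in $\mathcal{F}$, so steps 1 and 2 are finite decompositions.

The AAK step has $\chi$ states and $\dim\cT\le kq^{k-1}r^{2k-4}$ inputs and outputs. The Gram matrix of the $v_a$ follows from two Lyapunov equations. The inner products in Eq.~\eqref{eq:output} involve only the projections of the $v_a$ onto legs in $\mathcal{F}$, which are given by Eq.~\eqref{eq:elements} with $A=D$. There are $d^{O(k)}$ words and $r<\chi$, so the total cost is $(d\chi)^{O(k)}$.

\section{Proof of the Hardness Result}
\label{app:hard}

We use the Bernstein inequality of Borwein and Erd\'elyi~\cite{BE} in the following form. If a rational function $\mathcal{R}$ has poles $a_1,\dots,a_s$, counted with multiplicity and none on the unit circle, then for $|z|=1$
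\begin{equation}
|\mathcal{R}'(z)|\le\sum_{j=1}^s\frac{|1-|a_j|^2|}{|z-a_j|^2}\max_{|w|=1}|\mathcal{R}(w)|
\le\sum_{j=1}^s\Big(1+\frac{2}{|z-a_j|}\Big)\max_{|w|=1}|\mathcal{R}(w)| .
\label{eq:BE}
\end{equation}
A pole at infinity contributes $1$ to each sum.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\gamma\le(k-9)/4$. Put
\[
p=k-3,\qquad\beta=n^{-p/4-\gamma/2},\qquad\ell=pn+1,\qquad r=4\ell .
\]
Let $r'=O(r^c)$ be an integer bound on the output bond dimension, and set $s=2k\ell r'^2$ and $M=ns$. Define $\mu_a=(1-\lambda)\lambda^{a-1}$ with $1-\lambda=M^{-3}$, and $\theta_i=\frac14+\frac iM$ for $1\le i\le M$. Then
\begin{equation}
\widehat\mu(\nu):=\sum_{a\ge1}\mu_ae^{\mathrm{i}\nu a}\quad\text{satisfies}\quad
\widehat\mu(0)=1,\qquad|\widehat\mu(\nu)|\le\min\Big(1,\frac{M^{-3}}{|\sin\nu|}\Big).
\label{eq:muhat}
\end{equation}

\emph{The Hamiltonian.} For a tensor $T\in(\R^n)^{\otimes p}$ define
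\begin{align*}
h_x(T)&=X_x\sum_{i_1,\dots,i_p=1}^nT_{i_1\cdots i_p}\prod_{j=1}^pZ_{x+(j-1)n+i_j},\\
H(T,\theta)&=\sum_xh_x(T)\sum_{a,b\ge1}\mu_a\mu_b\cos\big(\theta(a+b+pn)\big)\,Y_{x-a}Y_{x+pn+b}.
\end{align*}
This is a $k$-body iMPO of bond dimension polynomial in $n$. It is first degree, because its only loops are rotations multiplied by $\lambda$. If $T$ has rank one, the bond dimension is at most $4pn+4=r$. Indeed, two states carry the phase on each side of the window $[x,x+pn]$. On each of the $pn$ bonds inside it, four states record the phase and whether the $Z$ of the current block has been placed.

Given an instance $T$ of tensor PCA, choose $i^\star\in\{1,\dots,M\}$ uniformly. Set $T_{i^\star}=T$, and let the other $T_i$ be independent Gaussian tensors. Run the algorithm on $H=\sum_iH(T_i,\theta_i)$. From its output compute
\[
\mathcal{P}=\{(\zeta a)^{\pm1}:\ \zeta^\ell=1,\ a\in\operatorname{spec}A_0'\},\qquad|\mathcal{P}|\le2\ell r' ,
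\]
where $0^{-1}=\infty$. Call $i$ \emph{marked} if a point of $\mathcal{P}$ lies within $1/(4M)$ of $e^{\mathrm{i}\theta_i}$. Answer ``planted'' if $i^\star$ is marked. All of this takes polynomial time.

\emph{The null case.} Here $H$ is independent of $i^\star$. Each point of $\mathcal{P}$ marks at most one index, so $i^\star$ is marked with probability at most $2\ell r'/M\to0$.

\emph{The planted case: noise.} Put $\theta=\theta_{i^\star}$ and $G=H(\beta\xi^{\otimes p},\theta)$. Then $H-G=\sum_iH(\Xi_i,\theta_i)$ with Gaussian tensors $\Xi_i$. The norm of $h_x(\Xi_i)$ is the largest value of $|\langle\Xi_i,y_1\otimes\dots\otimes y_p\rangle|$ over sign vectors $y_j$. Each such value is the modulus of a normal variable of variance $n^p$. By a union bound over $M2^{pn}$ variables, $\max_i\|h_x(\Xi_i)\|=O(n^{(p+1)/2})$ with probability tending to one. We condition on this event.

By Eq.~\eqref{eq:muhat}, the unit vectors $a\mapsto e^{\mathrm{i}\theta_ia}$ in $L^2(\mu)$ have pairwise inner products at most $2M^{-2}$. Their Gram matrix therefore has norm at most $2$, so
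\[
\sum_i\Big|\sum_a\mu_ae^{\mathrm{i}\theta_ia}y_a\Big|^2\le2\qquad\text{whenever }|y_a|\le1 .
\]
For fixed $x$, all the operators appearing in the summands of $(H-G)_N$ commute. On a joint eigenvector, apply the last inequality to the $Y$'s on each side of the window, with $y_a=0$ outside $[1,N]$, and use Cauchy--Schwarz in $i$. This gives
\[
\|H-G\|_s\le2\max_i\|h_x(\Xi_i)\|=O(n^{(p+1)/2}).
\]
The assumed guarantee and the triangle inequality now yield
\begin{equation}
\|H'-G\|_s=O(n^{3p/4-1-\gamma})=o(\sigma),\qquad\sigma:=\beta n^p/\ell=\Theta(n^{3p/4-1-\gamma/2}).
\label{eq:close}
\end{equation}

\emph{The planted case: signal.} Use Eq.~\eqref{eq:Lambda} with the word $(Y,X,Z,\dots,Z,Y)$ and the following functions:
\begin{itemize}
\item $u_0(x)=e^{-\mathrm{i}\omega x}$ and $u_{k-1}(x)=e^{\mathrm{i}\omega x}$;
\item $u_1$ is the indicator of $\ell\Z$;
\item for $1\le j\le p$, $u_{j+1}(x)=\xi_i$ if $x\equiv(j-1)n+i\pmod\ell$ with $1\le i\le n$, and $u_{j+1}(x)=0$ otherwise.
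\end{itemize}
Let $\phi_E(\omega)=\lim_N\Lambda_N(E)/N$. The limit exists by summability and periodicity.

For $E=G$, the function $u_1$ aligns the window with the period. The $Z$'s then contribute $\beta n^p$, and the two orders of the $Y$'s contribute $2\cos(\omega(a+b+pn))$. Hence
\[
\phi_G(\omega)=\sigma\big[\kappa(\omega-\theta)+\kappa(\omega+\theta)\big],\qquad
\kappa(\nu)=\operatorname{Re}\big[e^{\mathrm{i}\nu pn}\widehat\mu(\nu)^2\big].
\]
Since $H'-G$ is $k$-body, Lemma~\ref{lem:lower} and Eq.~\eqref{eq:close} give $\sup_\omega|\phi_{H'}-\phi_G|=o(\sigma)$. With Eq.~\eqref{eq:muhat}, for large $n$,
\begin{equation}
\sup_\omega|\phi_{H'}|\le3\sigma,\qquad\phi_{H'}(\theta)=(1+o(1))\sigma,\qquad\phi_{H'}(\theta+M^{-2})=o(\sigma).
\label{eq:drop}
\end{equation}

Now expand the periodic functions $u_1,\dots,u_{k-2}$ in Fourier series, split the sum according to the order of the $k$ sites, and sum over the gaps using Eq.~\eqref{eq:kernel}. Put $z=e^{\mathrm{i}\omega}$. Then $\phi_{H'}$ is a finite linear combination of matrix elements of products, each containing $k-1$ factors
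\[
\zeta z^e(1-\zeta z^eA_0')^{-1},\qquad\zeta^\ell=1,\quad e\in\{0,\pm1\},
\]
and otherwise only constant matrices. So $\phi_{H'}$ is a rational function of $z$. Its poles lie in $\mathcal{P}$ and each has order at most $(k-1)r'$. It therefore has at most $s$ poles with multiplicity, none on the unit circle.

Suppose $i^\star$ were unmarked. Then for $\theta\le\omega\le\theta+M^{-2}$ every pole is at distance at least $1/(8M)$ from $z$. By Eq.~\eqref{eq:BE}, $\phi_{H'}$ varies on this interval by at most
\[
M^{-2}\cdot s(1+16M)\cdot3\sigma=O(\sigma/n).
\]
This contradicts Eq.~\eqref{eq:drop}. So $i^\star$ is marked with probability tending to one, and the test solves tensor PCA with parameter $\gamma/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PCZ} D.~E. Parker, X. Cao, and M.~P. Zaletel, \emph{Local matrix product operators: canonical form, compression, and control theory}, Phys. Rev. B \textbf{102}, 035147 (2020); arXiv:1909.06341.
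\bibitem{Chan} G.~K.-L. Chan, A. Keselman, N. Nakatani, Z. Li, and S.~R. White, J. Chem. Phys. \textbf{145}, 014102 (2016).
\bibitem{Pirvu} B. Pirvu, V. Murg, J.~I. Cirac, and F. Verstraete, New J. Phys. \textbf{12}, 025012 (2010).
\bibitem{LinTong} L. Lin and Y. Tong, \emph{Low-rank representation of tensor network operators with long-range pairwise interactions}, arXiv:1909.02206.
\bibitem{Ceruti} G. Ceruti, D. Kressner, and D. Sulz, \emph{Low-rank tree tensor network operators for long-range pairwise interactions}, arXiv:2405.09952.
\bibitem{BPP} B. Balle, P. Panangaden, and D. Precup, \emph{Singular value automata and approximate minimization}, arXiv:1711.05994.
\bibitem{Dowling} N. Dowling, \emph{Classical simulability from operator entanglement scaling}, arXiv:2603.05656.
\bibitem{Mackay} H. Mackay, D. Kim, T. Van Vu, and T. Kuwahara, \emph{Optimal low-rank compression of quantum dynamics}, arXiv:2609.27497.
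\bibitem{Fliess} M. Fliess, \emph{Matrices de Hankel}, J. Math. Pures Appl. \textbf{53}, 197 (1974).
\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein, Math. USSR-Sb. \textbf{15}, 31 (1971).
\bibitem{KungLin} S.-Y. Kung and D.~W. Lin, IEEE Trans. Automat. Control \textbf{26}, 832 (1981).
\bibitem{Glover} K. Glover, Int. J. Control \textbf{39}, 1115 (1984).
\bibitem{Gu} G. Gu, \emph{All optimal Hankel-norm approximations and their $L_\infty$ error bounds in discrete-time}, Int. J. Control \textbf{78}, 408 (2005).
\bibitem{MR} A. Montanari and E. Richard, \emph{A statistical model for tensor PCA}, NeurIPS (2014).
\bibitem{HSS} S.~B. Hopkins, J. Shi, and D. Steurer, \emph{Tensor principal component analysis via sum-of-squares proofs}, COLT (2015).
\bibitem{BB} M. Brennan and G. Bresler, \emph{Reducibility and statistical-computational gaps from secret leakage}, arXiv:2005.08099.
\bibitem{BoydDoyle} S. Boyd and J. Doyle, Systems Control Lett. \textbf{9}, 1 (1987).
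\bibitem{Flagg} G. Flagg and S. Gugercin, \emph{Multipoint Volterra series interpolation and $\mathcal{H}_2$ optimal model reduction of bilinear systems}, arXiv:1312.2627.
\bibitem{HOSVD} L. De Lathauwer, B. De Moor, and J. Vandewalle, SIAM J. Matrix Anal. Appl. \textbf{21}, 1253 (2000).
\bibitem{VC} F. Verstraete and J.~I. Cirac, Phys. Rev. B \textbf{73}, 094423 (2006).
\bibitem{Oseledets} I.~V. Oseledets, SIAM J. Sci. Comput. \textbf{33}, 2295 (2011).
\bibitem{Rivlin} T.~J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. (Wiley, 1990), Ch.~2.
\bibitem{BGKT} S. Bravyi, D. Gosset, R. K\"onig, and K. Temme, J. Math. Phys. \textbf{60}, 032203 (2019).
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Sharp extensions of Bernstein's inequality to rational spaces}, Mathematika \textbf{43}, 413 (1996).
\end{thebibliography}

\end{document}
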